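# Subexponential Relaxation Complexity for Coarse Approximation of Nonconvex Quadratic Optimization with Convex Quadratic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider minimizing a quadratic function over a bounded, strictly feasible set defined by $m$ convex quadratic inequalities. A feasible point has quality $\alpha$ if its value lies below the maximum by at least $\alpha$ times the range of the objective. For every $t\in[1,m]$, we give a randomized algorithm that solves $m^{O(t)}$ convex subproblems of polynomial size, assumed to be solved exactly, and attains quality of order $(t/m)^{2/3}/\log^2m$. For concave objectives the exponent $2/3$ becomes $1/2$. Hence, for $\alpha$ at most a small constant times $1/\log^2m$, the relaxation complexity is $\exp(\widetilde O(1+\alpha^{3/2}m))$, whatever the dimension and the nonconvex rank. Rounding a single semidefinite program gives quality of order $m^{-2/3}/\log^2m$, whereas the Dikin ellipsoid guarantees $m^{-2}$.

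**Keywords.** Analytic center; Global optimization; Quadratically constrained quadratic optimization; Randomized rounding; Semidefinite relaxation.

**2020 Mathematics Subject Classification.** 90C20, 90C22, 90C26.

## 1. Introduction

This paper concerns the problem

$$
\begin{aligned}\text{(QCQP)}\quad \min\quad & f(x)=x^TGx+2g^Tx\\ \text{s.t.}\quad & x\in\Omega:=\{x\in\mathbb R^n:\ \sigma_i(x):=-(x^TA_ix+2a_i^Tx+\varsigma_i)\ge0,\ i=1,\dots,m\},\end{aligned}
$$

where $m\ge2$, every $A_i$ is positive semidefinite, and $G$ is any symmetric matrix. We assume throughout that $\Omega$ is bounded and that some point satisfies all constraints strictly. The number $q$ of negative eigenvalues of $G$ is called the nonconvex rank. Quadratic programs over polytopes and over intersections of ellipsoids are special cases, so (QCQP) is NP-hard.

Let $f_{\min}$ and $f_{\max}$ be the extreme values of $f$ on $\Omega$, and put $R=f_{\max}-f_{\min}$. We may assume $R>0$. A point $\hat x\in\Omega$ has *quality* $\alpha$ if

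$$f(\hat x)\le f_{\max}-\alpha R.$$

This is an $\varepsilon$-approximate solution in the sense of Vavasis [16], with $\varepsilon=1-\alpha$.

Fu, Luo and Ye [7] obtained quality of order $m^{-2}$ in polynomial time by minimizing over a Dikin ellipsoid. Zhang and Xia corrected the bound to $1/(m^2+m)$ [17], asked whether any efficient algorithm does better [18], and recently reached $1/m^2$ [19]. To our knowledge this is the best published order among guarantees that depend on $m$ alone. Semidefinite relaxation gives better ratios for concentric ellipsoids [10]. For general ellipsoids, the ratios of [9, 15] depend on how deep a given point lies in every ellipsoid, and they vanish with that depth.

The *relaxation complexity* of [18] is the number of convex subproblems used to reach a prescribed accuracy. Extending [16], Zhang and Xia bounded it by $\lceil\sqrt{(m^2+m)q/\varepsilon}\,\rceil^q$. This bound is free of $n$, but it is exponential in $q$ even when $\varepsilon$ is close to $1$, and they left the case of high nonconvex rank open. The recent algorithm of Del Pia [6] for linear constraints also fixes $q$. Algebraic methods [3, 8] allow any $q$ and give high accuracy, but their running time is a power of $n$ whose exponent grows with $m$.

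In this paper, we prove a trade-off between quality and relaxation complexity that involves neither $n$ nor $q$. Put

$$\theta=\tfrac12\ \text{ if } G\preceq0,\qquad \theta=\tfrac23\ \text{ otherwise}.$$

Our main result, Theorem 3.4, states that for each $t\in[1,m]$, a randomized algorithm attains quality of order $(t/m)^\theta/\log^2m$ with $m^{O(t)}$ convex subproblems. The case $t=1$ answers the question in [18] with a smaller exponent of $m$. Larger $t$ gives relaxation complexity subexponential in $m$ for every quality $m^{-s}$, with $s>0$ fixed and $m$ large.

Our subproblems are semidefinite programs, convex quadratic programs and analytic center problems, all of size polynomial in $n$ and $m$. This is a wider class than the convex quadratically constrained subproblems of [18]. As in [18], we count exact solutions and use real arithmetic.

Several ingredients come from earlier work. The relaxation is that of Shor [13], strengthened by products of constraints [12] in their second-order cone form [5, 14]. Random rounding of such relaxations appears in [10, 15]. Treating small eigenvalues by Gaussian sampling and large ones by conditioning or reweighting follows the rounding methods of [1, 2].

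We add two steps. The first represents the large-eigenvalue part of a moment matrix *exactly* through random feasible directions, as an indefinite objective requires. The second is a branching rule that limits the correlations between constraints, so that many such directions can be added together. Each branch raises the minimum of the logarithmic barrier, which bounds the depth of the tree.

Section 2 develops the relaxation and its rounding. Section 3 presents the branching algorithm and proves the trade-off. Section 4 concludes.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. The $i$-th row of a matrix $K$ is $K_i$, and $T^+$ is the pseudoinverse of $T$. The letter $\gamma$ denotes a positive absolute constant that may change between statements. The notation $\widetilde O$ hides powers of $\log m$. We use the Huber function

$$h(s)=\max_{|w|\le1}(2ws-w^2)=\begin{cases}s^2,&|s|\le1,\\2|s|-1,&|s|>1,\end{cases}\qquad H(z)=\sum_{i=1}^mh(z_i).$$

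It is convex, even and increasing in $|s|$. It satisfies $h(s)\le\min\{s^2,2|s|\}$ and $|s|\le(1+h(s))/2$. Since $h(2s)\le4h(s)$, convexity also gives $h(s-s')\le2h(s)+2h(s')$.

## 2. A semidefinite relaxation based approximation algorithm

Let $L(x)=-\sum_i\log\sigma_i(x)$, and let $c_d$ be its minimizer, the analytic center of $\Omega$. Fix any strictly feasible point $c$ and write

$$\frac{\sigma_i(c+u)}{\sigma_i(c)}=1+z_i(u)-u^TB_iu,\qquad z_i(u)=b_i^Tu,\quad B_i\succeq0.$$

Define $\mathcal U=\{u:\ c+u\in\Omega,\ \sum_iz_i(u)\le0\}$. Every $u\in\mathcal U$ satisfies

$$0\le u^TB_iu\le1+z_i(u),\qquad z_i(u)\le m,\qquad\|z(u)\|_1\le2m. \tag{2.1}$$

Since $\nabla L(c)=-\sum_ib_i$, we have $\mathcal U=\Omega-c$ when $c=c_d$.

A *moment functional* is a linear functional $\widetilde{\mathbb E}$ on polynomials in $u$ of degree at most two such that $\widetilde{\mathbb E}[1]=1$ and

$$V:=\widetilde{\mathbb E}[uu^T]-\widetilde{\mathbb E}[u]\,\widetilde{\mathbb E}[u]^T\succeq0.$$

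Put $\pi_0=1$ and $\pi_j=2+z_j$ for $j\ge1$, and let $\mu_j=\widetilde{\mathbb E}[\pi_j]$. Our relaxation consists of the moment functionals with

$$(\mathrm{SDP}_c)\qquad\widetilde{\mathbb E}[u^TB_iu]\le1+\widetilde{\mathbb E}[z_i]\quad(1\le i\le m),\qquad\widetilde{\mathbb E}[\pi_ju]\in\mu_j\,\mathcal U\quad(0\le j\le m).$$

The constraint with $j=0$ forces $\mu_j\ge1$ and $\sum_{j\ge1}\mu_j\le2m$. The inclusions are second-order cone constraints, so $(\mathrm{SDP}_c)$ is a semidefinite system of polynomial size. Evaluation at any point of $\mathcal U$ satisfies it.

Let $u_j=\widetilde{\mathbb E}[\pi_ju]/\mu_j\in\mathcal U$. By (2.1), $\widetilde{\mathbb E}[z_j^2]=\mu_jz_j(u_j)-2z_j(u_0)\le m\mu_j+2$. Therefore the positive semidefinite matrix

$$Z:=\widetilde{\mathbb E}\left[\begin{pmatrix}1\\z\end{pmatrix}\begin{pmatrix}1\\z\end{pmatrix}^T\right]\quad\text{satisfies}\quad\|Z\|_F\le\operatorname{tr}Z\le5m^2. \tag{2.2}$$

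As $\Omega$ contains no line, $\sum_i(B_i+b_ib_i^T)\succ0$. Hence the feasible set of $(\mathrm{SDP}_c)$ is compact. Writing $\widetilde{\mathbb E}[f]$ for $\widetilde{\mathbb E}[f(c+u)]$, we have

$$\widetilde{\mathbb E}[f]=f(c+u_0)+\operatorname{tr}(GV). \tag{2.3}$$

The point $c+u_0$ is feasible, so rounding has to recover a part of $\operatorname{tr}(GV)$.

Fix a feasible $\widetilde{\mathbb E}$. For $1\le i,j\le m$, define

$$\beta_i=b_i/\mu_i,\qquad C_i=B_i/\mu_i,\qquad d_j=V\beta_j=u_j-u_0,\qquad K_{ij}=\beta_i^TV\beta_j,$$

and let

$$\mathcal Q=\{u:\ u^TC_iu\le1+\beta_i^Tu,\ i=1,\dots,m\}.$$

The matrix $K$ is positive semidefinite, and $\mathcal Q$ is a closed convex neighborhood of $0$.

**Lemma 2.1.** *The following statements hold for all $i,j$.*

1. $c+u_0/4+\mathcal Q/8\subseteq\Omega$.
2. $d_j/2\in\mathcal Q$, $\ K_{ij}\ge-1$ *and* $\operatorname{tr}(C_iV)\le1$.
3. $|K_{ij}|\le|z_j(u_i)-z_j(u_0)|$.

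*Proof.* Fix $i$ and put $e=1+z_i(u_0)=\mu_i-1$, so that $u_0^TB_iu_0\le e$. For $u\in\mathcal Q$, put $e'=\mu_i+z_i(u)\ge u^TB_iu$. The vector $x=u_0/4+u/8$ satisfies

$$x^TB_ix\le\frac e8+\frac{e'}{32}\le\frac58+\frac e8+\frac{e'}8=1+z_i(x).$$

This proves the first statement.

Applying (2.1) to $u_j$ and $u_0$ gives

$$d_j^TB_id_j\le2(e+z_i(d_j))+2e\le4\mu_i+2z_i(d_j),$$

so $d_j/2\in\mathcal Q$. Next, $\mu_iK_{ij}=z_i(u_j)-z_i(u_0)\ge-e\ge-\mu_i$. Also, $\operatorname{tr}(B_iV)\le\widetilde{\mathbb E}[u^TB_iu]\le e\le\mu_i$. The third statement follows from $\mu_jK_{ij}=z_j(u_i)-z_j(u_0)$ and $\mu_j\ge1$. $\square$

We call $\widetilde{\mathbb E}$ *$D$-regular* if

$$\|K\|\le D\quad\text{and}\quad H(K_i)\le D\ \text{ for all } i.$$

By Lemma 2.1 and (2.1), each row of $K$ has $\ell_1$-norm at most $4m$. Thus every feasible functional is $8m$-regular. The loss in rounding will depend on $D$, and Section 3 will reduce $D$ by branching.

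Let $\rho(u)=\inf\{r>0:\ u\in r\mathcal Q\}$. It is computed by solving $m$ scalar quadratic equations. Our first tool bounds $\rho$ on random sums.

**Lemma 2.2.** *Let $D\ge2$ and $p=1/D$. Suppose that $Y$ is a random vector of one of the following two kinds.*

(a) *$Y=\sum_j(\xi_j-p)y_j$, where the $\xi_j$ are independent Bernoulli variables with mean $p$, and*

$$y_1,\dots,y_m\in\mathcal Q,\qquad\sum_j\left(h(\beta_i^Ty_j)+y_j^TC_iy_j\right)\le D\quad\text{for all } i. \tag{2.4}$$

(b) *$Y$ is a centered Gaussian vector whose covariance $\Gamma$ satisfies $\beta_i^T\Gamma\beta_i\le1$ and $\operatorname{tr}(C_i\Gamma)\le1$ for all $i$.*

*Then $\Pr(\rho(Y)>12\tau)\le3me^{-\tau}$ for every $\tau\ge1$.*

*Proof.* Fix $i$. By the union bound, it suffices to show that

$$Y^TC_iY\le144\tau^2+12\tau\beta_i^TY \tag{2.5}$$

fails with probability at most $3e^{-\tau}$.

(a) Put $s_j=\beta_i^Ty_j$ and $e_j=C_i^{1/2}y_j$. Then $\|e_j\|^2\le1+s_j$, and in particular $s_j\ge-1$. Let $J=\{j:s_j>1\}$.

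Bernstein's inequality in Hilbert space [11] states the following. If independent centered vectors have norms at most $a$ and total variance at most $b^2$, then their sum has norm greater than $r$ with probability at most $2\exp(-r^2/(2b^2+2ar/3))$. The vectors $(\xi_j-p)(s_j,e_j)$, $j\notin J$, meet these conditions with $a=\sqrt3$ and $b=1$. Their sum therefore has norm at most $3\tau$, except with probability $2e^{-\tau}$.

For $j\in J$ we have $h(s_j)\ge s_j$ and $\|e_j\|^2\le2s_j\le2s_j^2$. By (2.4),

$$p|J|\le p\sum_{j\in J}s_j\le1,\qquad p\sum_{j\in J}\|e_j\|\le\sqrt2.$$

Put $N=\sum_{j\in J}\xi_j$ and $S=\sum_{j\in J}\xi_js_j$. Then $\Pr(N>3\tau)\le e^{-3\tau}\mathbb E e^N\le e^{-3\tau+e-1}\le e^{-\tau}$. Outside the two exceptional events, we have $\beta_i^TY\ge S-1-3\tau\ge S-4\tau$. The Cauchy–Schwarz inequality also gives

$$\|C_i^{1/2}Y\|\le3\tau+\sqrt2+\sqrt{2NS}\le5\tau+\sqrt{6\tau S}.$$

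So the left side of (2.5) is at most $50\tau^2+12\tau S$, and the right side is at least $96\tau^2+12\tau S$.

(b) Diagonalization and Jensen's inequality give $\mathbb E\exp(Y^TC_iY/4)\le\sqrt2$. Hence $Y^TC_iY\le4\tau$ except with probability $\sqrt2e^{-\tau}$. Also $\beta_i^TY\ge-2\tau$ except with probability $e^{-\tau}$. These two bounds imply (2.5). $\square$

For a concave objective, it would be enough to dominate $V$ by the covariance of random feasible directions. An indefinite objective requires an identity, which the next lemma supplies.

**Lemma 2.3.** *Let $\widetilde{\mathbb E}$ be $D$-regular, with $D\ge2$, and let $\lambda\ge1$. By solving $m$ convex quadratic programs, one can find $\Gamma\succeq0$ and vectors $y_j,r_j$ such that*

$$V=\lambda\Gamma+\frac1{\sqrt\lambda}\sum_jd_j(4y_j-2r_j)^T,\qquad V\preceq\lambda\Gamma+\frac1\lambda\sum_jd_jd_j^T. \tag{2.6}$$

*Moreover, $\Gamma$ satisfies the conditions of Lemma 2.2(b), and each of the families $(d_j/2)$, $(r_j)$ and $(y_j)$ satisfies (2.4).*

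*Proof.* Put $\phi_j=V^{1/2}\beta_j$ and $T=\sum_j\phi_j\phi_j^T$. The Gram matrix of the $\phi_j$ is $K$, so $\|T\|\le D$. Let $\Pi$ be the spectral projection of $T$ onto the eigenvalues greater than $\lambda$. Define

$$\Gamma=\lambda^{-1}V^{1/2}(I-\Pi)V^{1/2},\qquad\psi_j=\sqrt\lambda\,T^+\Pi\phi_j,\qquad v_j=V^{1/2}\psi_j.$$

Since $\phi_i\phi_i^T\preceq T$, we have $\|(I-\Pi)\phi_i\|^2\le\lambda$, that is, $\beta_i^T\Gamma\beta_i\le1$. Since $\Gamma\preceq V$, we also have $\operatorname{tr}(C_i\Gamma)\le1$.

The relations $\sum_j\phi_j\psi_j^T=\sqrt\lambda\,\Pi$ and $\Pi\preceq T/\lambda$ prove (2.6), provided that we arrange $4y_j-2r_j=v_j$.

We have $\sum_j\psi_j\psi_j^T=\lambda T^+\Pi\preceq I$. Therefore

$$\|\psi_j\|\le1,\qquad\sum_j(\beta_i^Tv_j)^2=\sum_j(\phi_i^T\psi_j)^2\le K_{ii}\le D,\qquad\sum_jv_j^TC_iv_j\le1. \tag{2.7}$$

Regularity gives

$$\sum_jh(\beta_i^Td_j)=H(K_i)\le D,\qquad\sum_jd_j^TC_id_j=\operatorname{tr}(C_iV^{1/2}TV^{1/2})\le D. \tag{2.8}$$

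Together with Lemma 2.1 and $h(s/2)\le h(s)/2$, this proves (2.4) for $(d_j/2)$.

The vectors $v_j$ may lie far outside $\mathcal Q$, so we correct them by combinations of the $d_k$. Let $\psi_j'$ be the Euclidean projection of $\psi_j$ onto $\{\psi:\phi_k^T\psi\ge-1\text{ for all }k\}$. The optimality conditions provide multipliers $\nu_{jk}\ge0$ with

$$\psi_j'=\psi_j+\sum_k\nu_{jk}\phi_k,\qquad\phi_k^T\psi_j'=-1\ \text{ whenever }\nu_{jk}>0.$$

We claim that

$$\sum_k\nu_{jk}\le\frac14\ \text{ for every } j,\qquad\sum_j\nu_{jk}\le\frac13\ \text{ for every } k. \tag{2.9}$$

For the first bound, complementarity gives

$$\sum_k\nu_{jk}=(\psi_j-\psi_j')^T\psi_j'\le\|\psi_j\|^2/4\le1/4.$$

For the second, suppose that $\nu_{jk}>0$. Then $K_{kk}>0$. Using $K_{kl}\ge-1$ and the first bound, we get

$$\nu_{jk}K_{kk}=-1-\phi_k^T\psi_j-\sum_{l\ne k}\nu_{jl}K_{kl}\le|\phi_k^T\psi_j|-\frac34\le\frac{(\phi_k^T\psi_j)^2}3.$$

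Summing over $j$ and using (2.7) completes the proof of (2.9).

Now set

$$r_j=\sum_k\nu_{jk}d_k,\qquad y_j=v_j/4+r_j/2,$$

so that $4y_j-2r_j=v_j$. By (2.9) and Lemma 2.1, $2r_j\in\mathcal Q$. Jensen's inequality, (2.8) and (2.9) give

$$\sum_jh(\beta_i^Tr_j)\le\sum_{j,k}\nu_{jk}h(\beta_i^Td_k)\le\frac D3,\qquad\sum_jr_j^TC_ir_j\le\sum_{j,k}\nu_{jk}d_k^TC_id_k\le\frac D3.$$

Thus $(r_j)$ satisfies (2.4).

Finally, fix $i,j$ and put $s=\beta_i^Tr_j$. Since $\beta_i^T(v_j+r_j)=\phi_i^T\psi_j'\ge-1$, we have $4\beta_i^Ty_j\ge s-1$. From (2.7) and $2r_j\in\mathcal Q$,

$$16\,y_j^TC_iy_j\le2v_j^TC_iv_j+2(2r_j)^TC_i(2r_j)\le4+4s\le16(1+\beta_i^Ty_j).$$

So $y_j\in\mathcal Q$. By convexity, the sum in (2.4) for $(y_j)$ is at most $(D+1)/4+D/3\le D$. $\square$

**Proposition 2.4.** *Let $\widetilde{\mathbb E}$ be feasible for $(\mathrm{SDP}_c)$ and $D$-regular, where $2\le D\le32m$. After solving $m$ convex quadratic programs, one can sample $m^{O(1)}$ points of $\Omega$ with the following property. If $|\operatorname{tr}(GV)|\ge R/16$, then with probability at least $1-e^{-m}$ one of them has quality $\gamma D^{-\theta}/\log^2m$.*

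*Proof.* Apply Lemma 2.3 with $\lambda=D^\theta$. Draw $\Xi\sim N(0,\Gamma)$. With one set of independent Bernoulli variables $\xi_j$ of mean $p=1/D$, put

$$X=\sum_j(\xi_j-p)\frac{d_j}2,\qquad Y=\sum_j(\xi_j-p)y_j,\qquad Y'=\sum_j(\xi_j-p)r_j.$$

Let $\varrho=\max\{1,\rho(\Xi),\rho(X),\rho(Y),\rho(Y')\}$. By Lemma 2.2,

$$\Pr(\varrho>12\tau)\le12me^{-\tau}\qquad(\tau\ge1). \tag{2.10}$$

Let $x_0=c+u_0/4$. For each pair $(u,u')$ among $(\Xi,\Xi)$, $(X,X)$, $(X,Y)$ and $(X,Y')$, list the four points

$$x_0,\qquad x_0+\frac u{16\varrho},\qquad x_0+\frac{u'}{16\varrho},\qquad x_0+\frac{u+u'}{16\varrho}.$$

They lie in $\Omega$ by Lemma 2.1. Let $\omega\le R$ be the difference between the largest and smallest values of $f$ on the whole list. The mixed second difference of $f$ on four such points equals $2u^TGu'/(16\varrho)^2$. Hence

$$|u^TGu'|\le256\varrho^2\omega. \tag{2.11}$$

The identity in (2.6) and the independence of the $\xi_j$ give

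$$\operatorname{tr}(GV)=\lambda\,\mathbb E[\Xi^TG\Xi]+\frac{\mathbb E[X^TG(8Y-4Y')]}{p(1-p)\sqrt\lambda}.$$

Since $1/(p(1-p))\le2D$, it follows from (2.11) that

$$|\operatorname{tr}(GV)|\le256\left(\lambda+24D/\sqrt\lambda\right)\mathbb E[\varrho^2\omega].$$

If $G\preceq0$, we use the inequality in (2.6) instead, together with $\sum_jd_jd_j^T\preceq8D\,\mathbb E[XX^T]$. This gives

$$|\operatorname{tr}(GV)|\le256\left(\lambda+8D/\lambda\right)\mathbb E[\varrho^2\omega].$$

In both cases, $R/16\le\kappa\,\mathbb E[\varrho^2\omega]$ with $\kappa=6400D^\theta$.

Since $\kappa=O(m)$, (2.10) yields an absolute constant $C$ such that $M=C\log m$ satisfies $\mathbb E[\varrho^2\mathbf 1_{\varrho>M}]\le1/(32\kappa)$. Then

$$\frac R{16\kappa}\le M^2\,\mathbb E\omega+\frac R{32\kappa}.$$

Thus $\mathbb E\omega\ge2\alpha R$, where $\alpha=1/(64\kappa M^2)$. As $\omega\le R$, we get $\Pr(\omega\ge\alpha R)\ge\alpha$. On this event the best listed point has value at most $f_{\max}-\alpha R$. Repeating the sampling $\lceil m/\alpha\rceil$ times proves the claim. $\square$

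We arrive at our first result.

**Theorem 2.5.** *By computing the analytic center and solving one semidefinite program and $m$ convex quadratic programs, one obtains, with probability at least $1-e^{-m}$, a point of quality $\gamma m^{-\theta}/\log^2m$ for* (QCQP).

*Proof.* Take $c=c_d$ and minimize $\widetilde{\mathbb E}[f]$ over $(\mathrm{SDP}_c)$. The minimum is at most $f_{\min}$, and the minimizer is $8m$-regular. Return the best of $c+u_0$ and the points of Proposition 2.4. If $c+u_0$ does not have quality $1/2$, then $\operatorname{tr}(GV)\le-R/2$ by (2.3), and the proposition applies. $\square$

**Remark 2.6.** Unlike the ratios in [9, 15], this guarantee does not depend on the position of the ellipsoids. It also allows singular $A_i$, and hence linear and paraboloidal constraints. We have not optimized the constants, so the improvement over $1/m^2$ is asymptotic in $m$.

## 3. An analytic center based branching algorithm

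We now reduce the regularity parameter from $8m$ to $32m/t$. Fix $t\in[1,m]$ and put $\Delta=2m/t$.

A node of the search tree is a polyhedron $P$ containing a strictly feasible point. Its center $c=c_P$ minimizes $L$ over $P$, and we use the notation of Section 2 at this center. Optimality of $c$ gives $\nabla L(c)^T(x-c)\ge0$ on $P$. Hence

$$(P\cap\Omega)-c\subseteq\mathcal U. \tag{3.1}$$

For $w\in[-1,1]^m$, define an affine function and a child of $P$ by

$$\ell_w(u)=\Delta+\|w\|^2-2w^Tz(u),\qquad P_w=\{x\in P:\ \ell_w(x-c)\le0\}.$$

By the definition of $h$, we have $\min_w\ell_w(u)=\Delta-H(z(u))$. The cut $\ell_w\ge0$ need not be valid on $P\cap\Omega$. The points that it removes are passed to the child $P_w$, on which the barrier is substantially larger.

**Lemma 3.1.** *Every strictly feasible $x\in P_w$ satisfies $L(x)\ge L(c_P)+\Delta/4$.*

*Proof.* Let $z=z(x-c)$. Then $H(z)\ge\Delta$, and $\sum_iz_i\le0$ by (3.1). For $s>-1$, the numbers $s/(1+s)$ and $h'(s)$ have the same sign, and $|s/(1+s)|\ge|h'(s)|/4$. Integration gives $s-\log(1+s)\ge h(s)/4$. Therefore

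$$L(x)-L(c)\ge-\sum_i\log(1+z_i)\ge\sum_i\bigl(z_i-\log(1+z_i)\bigr)\ge\frac{H(z)}4\ge\frac\Delta4.\qquad\square$$

For a finite set $W=-W\subseteq[-1,1]^m$, we add to $(\mathrm{SDP}_c)$ the linear constraints

$$\widetilde{\mathbb E}[\pi_j\ell_w]\ge0\quad(0\le j\le m),\qquad\widetilde{\mathbb E}[\ell_w\ell_{-w}]\ge0,\qquad w\in W. \tag{3.2}$$

Constraints of this form exclude every functional that is not regular.

**Lemma 3.2.** *Let $\widetilde{\mathbb E}$ be feasible for $(\mathrm{SDP}_c)$ but not $16\Delta$-regular. Then one can compute $w\in[-1,1]^m$ for which one of the left sides in (3.2) is at most $-1$.*

*Proof.* Suppose first that $H(z(u_j))>2\Delta$ for some $0\le j\le m$. Obtain $w$ by clipping the entries of $z(u_j)$ to $[-1,1]$. Then

$$\widetilde{\mathbb E}[\pi_j\ell_w]=\mu_j\bigl(\Delta-H(z(u_j))\bigr)\le-1.$$

Otherwise, Lemma 2.1 gives $H(K_i)\le2H(z(u_i))+2H(z(u_0))\le8\Delta$ for all $i$. So $\|K\|>16\Delta$. Let $\eta$ be a unit eigenvector for the largest eigenvalue of $K$, and let $J=\{j:|\eta_j|>\Delta^{-1/2}\}$. Then $|J|\le\Delta$, and for every $i$,

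$$\sum_{j\in J}|K_{ij}|\le\frac{|J|+H(K_i)}2\le\frac{9\Delta}2.$$

Hence the principal submatrix of $K$ on $J$ has norm at most $9\Delta/2$.

Let $\eta'$ be $\eta$ with its entries in $J$ replaced by zeros. The triangle inequality for the seminorm defined by $K$ gives

$$\eta'^TK\eta'\ge\left(4-\sqrt{9/2}\right)^2\Delta>3\Delta.$$

Put $w_j=\sqrt\Delta\,\eta_j'/\mu_j$. Then $w\in[-1,1]^m$, $\|w\|^2\le\Delta$, and $\widetilde{\mathbb E}[(w^Tz)^2]\ge\Delta\,\eta'^TK\eta'>3\Delta^2$. Consequently,

$$\widetilde{\mathbb E}[\ell_w\ell_{-w}]=(\Delta+\|w\|^2)^2-4\,\widetilde{\mathbb E}[(w^Tz)^2]\le-8\Delta^2\le-1.\qquad\square$$

Given a target decrease $\delta>0$, a node $P$ is processed as follows.

1. Compute $c=c_P$ and set $W=\emptyset$.
2. Minimize $\|Z\|_F$ subject to $(\mathrm{SDP}_c)$, (3.2) and $\widetilde{\mathbb E}[f]\le f(c_d)-\delta$. If this problem is infeasible, go to Step 4.
3. If the solution is not $16\Delta$-regular, add the vectors $\pm w$ from Lemma 3.2 to $W$ and return to Step 2. Otherwise, record $c+u_0$ and the points of Proposition 2.4.
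4. If the depth of $P$ is less than $6t$, create the children $P_w$, $w\in W$, discarding those with no strictly feasible point.

The root is $P=\mathbb R^n$, at depth $0$. The objective in Step 2 makes the number of cuts independent of $n$.

**Lemma 3.3.** *Step 2 is executed $O(m^8)$ times at each node.*

*Proof.* Let $Z$ and $Z'$ come from consecutive solutions. Each constraint in (3.2) has the form $a^TZa'\ge0$, where $a$ and $a'$ are coefficient vectors of affine functions of $z$. Their norms are at most $\Delta+m+2\sqrt m\le5m$. Lemma 3.2 therefore gives $\|Z'-Z\|_F\ge1/(25m^2)$.

The feasible sets are convex and nested, and $Z$ has minimum norm in the larger one. Thus

$$\|Z'\|_F^2\ge\|Z\|_F^2+\|Z'-Z\|_F^2.$$

The bound (2.2) completes the proof. $\square$

It remains to choose $\delta$. Let $E(r)=\{x:(x-c_d)^T\nabla^2L(c_d)(x-c_d)\le r^2\}$. By [7, 17],

$$E(1)\subseteq\Omega\subseteq E(\sqrt{m^2+m}).$$

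Compute $R_0=\max_{x\in E(1)}|f(x)-f(c_d)|$. This takes two trust-region subproblems, each of which has an exact semidefinite formulation. By the symmetry of $E(1)$, the absolute values of the linear and quadratic parts of $f-f(c_d)$, expanded at $c_d$, sum to at most $R_0$ on $E(1)$. Scaling gives

$$R_0\le R\le2(m^2+m)R_0\le4m^2R_0.$$

The algorithm builds one tree for each $\delta=2^kR_0/4$, $k=0,\dots,\lceil\log_2(4m^2)\rceil$. It returns the best among $c_d$ and all recorded points. This leads to our main result.

**Theorem 3.4.** *Suppose that $\Omega$ is bounded and strictly feasible, and let $t\in[1,m]$. The above algorithm solves $m^{O(t)}$ convex subproblems, each of size polynomial in $n$ and $m$. With probability at least $1-e^{-m}$, it returns $\hat x\in\Omega$ such that*

$$f(\hat x)-f_{\min}\le\left(1-\frac\gamma{\log^2m}\Bigl(\frac tm\Bigr)^\theta\right)(f_{\max}-f_{\min}),$$

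*where $\theta=2/3$ for arbitrary $G$, and $\theta=1/2$ for $G\preceq0$. All constants are absolute.*

*Proof.* There are $O(\log m)$ trees. Each has depth at most $\lceil6t\rceil$, and each node has $O(m^8)$ children and $O(m^8)$ subproblems. A node is described by at most $\lceil6t\rceil$ linear inequalities. This proves the claims on the number and size of the subproblems.

If $c_d$ has quality $1/2$, we are done. Assume therefore that $f(c_d)\ge f_{\min}+R/2$. Let $x^*$ be a minimizer of (QCQP), and put

$$x^\circ=\tfrac1{16}c_d+\tfrac{15}{16}x^*.$$

The quadratic $\varphi(s)=f(c_d+s(x^*-c_d))$ takes values in an interval of length $R$ for $s\in[0,1]$. We have $\varphi'(1)=\varphi(0)-4\varphi(1/2)+3\varphi(1)$, and a similar formula holds for $\varphi'(0)$. Thus $|\varphi'|\le4R$ on $[0,1]$, and $f(x^\circ)\le f_{\min}+R/4$. Concavity also gives $\sigma_i(x^\circ)\ge\sigma_i(c_d)/16$. Hence

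$$f(x^\circ)\le f(c_d)-R/4,\qquad L(x^\circ)\le L(c_d)+m\log16. \tag{3.3}$$

Consider the tree whose target satisfies $R/8<\delta\le R/4$. Let $P$ be a deepest node containing $x^\circ$, and let $k$ be its depth. Lemma 3.1 and (3.3) give

$$k\Delta/4\le L(c_P)-L(c_d)\le L(x^\circ)-L(c_d)\le m\log16.$$

Thus $k\le2t\log16<6t$, so the children of $P$ were created. None of them contains $x^\circ$. Since $x^\circ$ is strictly feasible, this means that $\ell_w(x^\circ-c_P)>0$ for all $w$ in the final set $W$.

By (3.1) and (3.3), evaluation at $x^\circ-c_P$ is then feasible in every execution of Step 2 at $P$. The loop at $P$ must therefore end with a $16\Delta$-regular functional satisfying $\widetilde{\mathbb E}[f]\le f(c_d)-R/8$.

By (2.3), either $f(c_P+u_0)\le f(c_d)-R/16$ or $\operatorname{tr}(GV)\le-R/16$. In the first case, $c_P+u_0$ has quality $1/16$. In the second, Proposition 2.4 applies with $D=16\Delta=32m/t$. $\square$

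Taking $t=\max\{1,\ m(\alpha\log^2m/\gamma)^{1/\theta}\}$ expresses the relaxation complexity in terms of the accuracy.

**Corollary 3.5.** *Let $0<\alpha\le\gamma/\log^2m$. For any dimension and any nonconvex rank, a $(1-\alpha)$-approximate solution of* (QCQP) *is obtained with probability at least $1-e^{-m}$ from*

$$\exp\left(O(\log m+\alpha^{3/2}m\log^4m)\right)$$

*convex subproblems. If $G\preceq0$, then $\exp(O(\log m+\alpha^2m\log^5m))$ subproblems suffice.*

**Remark 3.6.** For example, quality $m^{-1/3}$ requires at most $\exp(\widetilde O(\sqrt m))$ subproblems for large $m$, and at most $\exp(\widetilde O(m^{1/3}))$ for a concave objective. The bound of [18] is at least $(m\sqrt q)^q$ at every accuracy, and $q$ may equal $n$. That bound remains preferable for small $q$, and it also covers small $\varepsilon$, which Corollary 3.5 does not.

We finish by showing that, for concave objectives, our relaxation loses a factor $\sqrt{m/t}$ up to logarithms, for every $t$.

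**Proposition 3.7.** *For infinitely many $m$, there is a polytope $\Omega$ defined by $m$ inequalities with the following property. The function $f(x)=-\|x\|^2$ takes values in $[-1,0]$ on $\Omega$. Nevertheless, for every $t\in[1,m]$, some functional satisfies $(\mathrm{SDP}_{c_d})$ and (3.2) for all $w\in[-1,1]^m$, and has*

$$\widetilde{\mathbb E}[f]\le-\gamma\sqrt{\frac m{t\log m}}.$$

*Proof.* Let $g_1,\dots,g_m$ be independent standard Gaussian vectors in $\mathbb R^n$, with average $\bar g$. Here $m=C_0n$ for a large absolute integer $C_0$.

By the $\varepsilon$-net theorem [4], $O(n)$ independent samples meet every half-space of a given constant measure with probability at least $0.9$. Combining this with standard Gaussian estimates, for large $n$ the following hold together with positive probability:

- every half-space $\{y:e^Ty\ge2\}$ with $\|e\|=1$ contains some $g_i$;
- $\|\bar g\|\le1$ and $\|(g_1,\dots,g_m)\|=O(\sqrt m)$;
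- $|g_i^Tg_j|=O(\sqrt{m\log m})$ for all $i\ne j$.

Fix such vectors. Put $b_i=\bar g-g_i$ and $\Omega=\{x:1+b_i^Tx\ge0\text{ for all }i\}$. For each $x$, some $i$ has $b_i^Tx\le-\|x\|$, so $\Omega$ lies in the unit ball. Since $\sum_ib_i=0$, we have $c_d=0$.

Define $\widetilde{\mathbb E}[u]=0$ and $\widetilde{\mathbb E}[uu^T]=sI$, where $s=\gamma'm^{-1}\sqrt{\Delta/\log m}$. For a small absolute constant $\gamma'$, the matrix $S=(s\,b_i^Tb_j)$ satisfies $S_{ij}\ge-1$ and $\|S\|\le\sqrt\Delta\le\Delta$. Therefore, for all $i,j$ and all $w,w'\in[-1,1]^m$,

$$
\begin{aligned}
\widetilde{\mathbb E}[(1+z_i)(1+z_j)]&=1+S_{ij}\ge0,\\
\widetilde{\mathbb E}[(1+z_j)\ell_w]&\ge\Delta-H(S_j)\ge\Delta-\|S\|^2\ge0,\\
\widetilde{\mathbb E}[\ell_w\ell_{w'}]&=(\Delta+\|w\|^2)(\Delta+\|w'\|^2)+4w^TSw'\ge4(\Delta-\|S\|)\|w\|\|w'\|\ge0.
\end{aligned}
$$

Since $\pi_j=1+(1+z_j)$, $\widetilde{\mathbb E}[1+z_i]=1$ and $\widetilde{\mathbb E}[\ell_w]>0$, all required constraints follow. Finally, $\widetilde{\mathbb E}[f]=-sn$. $\square$

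## 4. Conclusion

We have bounded the relaxation complexity of (QCQP), for arbitrary nonconvex rank and quality $\alpha\le\gamma/\log^2m$, by $\exp(\widetilde O(1+\alpha^{3/2}m))$. For concave objectives the bound is $\exp(\widetilde O(1+\alpha^2m))$. With polynomially many subproblems, the guaranteed quality rises from $m^{-2}$ to $m^{-2/3}$ in general and to $m^{-1/2}$ in the concave case, up to logarithmic factors.

Proposition 3.7 limits our relaxation and is not a lower bound for all algorithms. We do not know whether the exponent $1/2$ can be attained for indefinite objectives. A deterministic version of the rounding and an analysis in the bit model are also left open.
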